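# Which Extreme Components Does Gradient Ascent Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme components analysis (XCA) fits a Gaussian with $d$ explicit directions, each of which may be a principal or a minor component. In this paper we ask what decides between the two kinds when the likelihood is climbed from a random subspace. We show that there are exactly $d+1$ local maxima, one for each number of principal components. When the spectrum has large effective dimension, the volumes of their basins of attraction do not depend on the data. The probability of ending with $k$ principal components converges to the probability that a $d\times d$ Gaussian symmetric matrix has $k$ positive eigenvalues. For strictly log-convex or log-concave spectra the global maximum is then found with probability $3^{-(1+o(1))d^2/4}$. We also prove that this probability is at most $Ce^{-cd^2}$ for every power-law spectrum in at least $2d$ dimensions.

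## 1 Introduction

Principal components analysis (PCA) is a standard example of a non-convex problem on which local search succeeds. Welling, Agakov and Williams [21] enlarged its probabilistic model so that a component may also describe a direction of unusually small variance. The resulting model, XCA, selects the best mix of principal and minor components at its maximum likelihood solution. They computed that solution from an eigendecomposition. They left the other stationary points unexamined, expecting many local maxima.

We study whether local search can make the same selection. If the likelihood favours principal components, are they also more likely to be found? In high dimensions the answer is no. The number of local maxima is only $d+1$, but the chance of reaching each is asymptotically unrelated to its likelihood. Gradient ascent returns about $d/2$ components of each kind, even when the optimal solution has only one kind.

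The reason is that the variances inside the current subspace are repelled by the noise variance. The outcome is therefore settled by small fluctuations at the starting point, and these are described by a random matrix.

## 2 Global vs. Local: PPCA vs. XCA

Let $S$ be a $D\times D$ data covariance with eigenvalues $\lambda_1>\dots>\lambda_D>0$ and mean eigenvalue $\bar\lambda$. We assume throughout that $d\ge1$ and $g=D-d\ge2$. The XCA model has inverse covariance $W^TW+\sigma_0^{-2}P^\perp$. Here $W$ is a $d\times D$ matrix of full rank, $U$ is an orthonormal basis of its row space, and $P^\perp=I-UU^T$. Put

$$B=U^TSU,\qquad m=\frac{\operatorname{tr}S-\operatorname{tr}B}{g}. \tag{1}$$

For fixed $U$ the log-likelihood of $N$ cases is strictly concave in $(U^TW^TWU,\ \sigma_0^{-2})$, with maximum at $(B^{-1},m^{-1})$. Its value there is $-\frac N2[D\log(2\pi e)+\mathcal K]$, where

$$\mathcal K(U)=\log\det B+g\log m. \tag{2}$$

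Up to rotations of $W$, the local maxima of the likelihood are thus the local minima of $\mathcal K$ on the manifold of $d$-dimensional subspaces.

Let $E_k$ be the span of the first $k$ and the last $d-k$ eigenvectors. In [21] it was shown that the global maximum is one of $E_0,\dots,E_d$. It is $E_d$ if $\log\lambda_i$ is strictly convex in $i$, and $E_0$ if it is strictly concave.

Consider first a single component $\mathbf u$. Then $\mathcal K$ is a concave function of $\mathbf u^TS\mathbf u$ with its peak at $\bar\lambda$. An ascent of the likelihood that starts on one side of $\bar\lambda$ stays there, however good the solution on the other side may be. We will extend this observation to $d$ interacting components.

No such obstacle exists for probabilistic PCA (PPCA) [18], or for the determinant in eqn. 2 taken alone [10]. The closest precedent is least squares approximation by symmetric matrices of fixed rank. There the local minima are separated by signature, and the gradient flows preserve it [11, 12]. In that problem each signature is a separate connected component of the search space. For XCA the search space is connected, and the signature of $B-mI$ can change because $m$ is learned. For Gaussian mixtures, [14] constructed examples on which random starts succeed with probability exponentially small in the number of components. We know of no earlier result on the basins of XCA.

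## 3 Local Maxima of XCA

### 3.1 The Stationary Points

We use a perturbation argument like that of [18]. The gradient of $\mathcal K$ is $-2P^\perp SU(m^{-1}I-B^{-1})$. Choose $U$ so that $B=\operatorname{diag}(b_i)$. At a stationary point, every column with $b_i\ne m$ is then an eigenvector of $S$.

Suppose first that no $b_i$ equals $m$. Let $\mathcal C$ and $\mathcal G$ index the retained and the discarded eigenvectors $\mathbf e_i$. Moving to the span of the vectors $\mathbf e_i+\sum_{j\in\mathcal G}\epsilon_{ji}\mathbf e_j$, $i\in\mathcal C$, changes $\mathcal K$ by

$$\sum_{i\in\mathcal C,\,j\in\mathcal G}\epsilon_{ji}^2(\lambda_j-\lambda_i)\Big(\frac1{\lambda_i}-\frac1m\Big)+O(\|\epsilon\|^3). \tag{3}$$

If a retained eigenvalue lies between two discarded ones, some coefficient is negative. Otherwise the subspace is one of the $E_k$. At every $E_k$ all coefficients are positive, because $m$ is the average of the discarded eigenvalues.

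Now suppose that a column $\mathbf u$ has $\mathbf u^TS\mathbf u=m$. Rotate it by an angle $\theta$ towards a unit vector $\mathbf w\perp U$. The columns with $b_i\ne m$ are eigenvectors, so $B$ stays block diagonal. Let $\tilde b_i$ be the new eigenvalues of the block that was $mI$, and let $\tilde m$ be the new noise variance. Since $\sum_i(\tilde b_i-m)+g(\tilde m-m)=0$, the change in $\mathcal K$ is

$$-\sum_i\phi(\tilde b_i/m)-g\,\phi(\tilde m/m),\qquad \phi(x)=x-1-\log x\ge0. \tag{4}$$

Moreover,

$$g(m-\tilde m)=\sin(2\theta)\,\mathbf w^TS\mathbf u+\sin^2\!\theta\,(\mathbf w^TS\mathbf w-m).$$

If $P^\perp S\mathbf u\ne0$ for some such column, we take $\mathbf w$ in that direction, and $\mathcal K$ decreases at order $\theta^2$. If not, $U$ consists of eigenvectors, and the eigenvalue $m$ is the average of $g$ others. Any discarded eigenvector $\mathbf w$ then gives $\tilde m\neq m$, so $\mathcal K$ still decreases. We have shown the following.

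**Theorem 1**
- *The local maxima of the XCA likelihood are exactly $E_0,\dots,E_d$.*
- *If no eigenvalue is the average of $g$ others, $\mathcal K$ has a direction of negative curvature at every other stationary point.*

### 3.2 Gradient Ascent on the Subspace

We keep the variances at their optimal values and move the subspace by

$$\dot U=P^\perp SUF,\qquad F=(m^{-1}I-B^{-1})B^p. \tag{5}$$

For $p=0$ this is steepest ascent in the rotation invariant metric on subspaces. For $p=1$ it is the motion produced by the gradient with respect to $W$ (eqn. 10 of [21]), evaluated at $W^T=UB^{-1/2}$ and $\sigma_0^2=m$. Our results hold for every real $p$, with constants independent of $p$.

Eqn. 5 is the descending gradient flow of $\mathcal K/2$ for the analytic metric $\operatorname{tr}(\Delta_1B^{-p}\Delta_2^T)$ on a compact manifold. Hence every trajectory converges to a stationary point [16]. The starts that converge to a point with a direction of negative curvature form a null set ([15], applied to the time-one map).

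Let $V_k$ be the probability that the flow converges to $E_k$ from a uniformly random subspace. Under the generic condition of Theorem 1 we have $\sum_kV_k=1$. The results below do not need that condition.

### 3.3 A Repulsion Principle

Write $\ell_k(X)$ for the $k$'th largest eigenvalue of $X$. For $d\times d$ matrices we set $\ell_0=\infty$ and $\ell_{d+1}=-\infty$.

**Lemma 1** *Suppose that $m_-\le m\le m_+$ on all subspaces, and let $B_0$ be the initial value of $B$.*
- *If the flow converges to $E_k$, then $\ell_k(B_0)\ge m_-$ and $\ell_{k+1}(B_0)\le m_+$.*
- *Almost every start with $\ell_k(B_0)>m_+$ and $\ell_{k+1}(B_0)<m_-$ converges to $E_k$.*

*Proof.* We have $\dot B=RF+FR$ with $R=U^TSP^\perp SU\succeq0$. Since $B(t)$ is analytic, its eigenvalues $b_i$ and unit eigenvectors $\mathbf v_i$ can be chosen analytic in $t$. They satisfy

$$\dot b_i=2(\mathbf v_i^TR\mathbf v_i)\,\frac{b_i^{\,p-1}}{m}\,(b_i-m). \tag{6}$$

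An eigenvalue that starts above $m_+$ therefore never decreases, and one that starts below $m_-$ never increases. At $E_k$ there are $k$ eigenvalues above $m$ and $d-k$ below it, which gives the first claim.

In the second claim, the limit point has $k$ eigenvalues strictly above $m$ and $d-k$ strictly below. By eqn. 3 it is either $E_k$ or has a direction of negative curvature. $\square$

## 4 Properties of the Basins of Attraction

Lemma 1 is useful when $d$ components cannot move the noise variance very far. The relevant quantity is the *effective dimension*

$$r=\frac{\sum_i(\lambda_i-\bar\lambda)^2}{\max_i(\lambda_i-\bar\lambda)^2}\le D. \tag{7}$$

For example, $r$ is of order $D$ if $\lambda_i=f(i/D)$ for a fixed positive, continuous, strictly decreasing function $f$ on $[0,1]$.

Let $Z_d$ be drawn from the Gaussian orthogonal ensemble (GOE). It is symmetric, with independent centered Gaussian entries of variance 1 above the diagonal and 2 on it. Let $\pi_{d,k}$ be the probability that $Z_d$ has exactly $k$ positive eigenvalues. Our main result is proved in appendix A.

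**Theorem 2**
- *There is an absolute constant $C$ such that, for every spectrum,*
$$\sum_{k=0}^d|V_k-\pi_{d,k}|\le C\,(d^3/r)^{1/4}.$$
- *If $d\to\infty$ and $d/r\to0$, then $V_d$ and $V_0$ are both $3^{-(1+o(1))d^2/4}$.*
- *In the same limit, for each $\eta>0$ there is a $c>0$ such that eventually $\sum_{|k-d/2|>\eta d}V_k\le e^{-cd^2}$.*

Thus the shape of the log-spectrum, which determines the best maximum, has no effect on the limiting volumes. For strictly log-convex or log-concave spectra, the expected number of restarts needed to find the best of the $d+1$ maxima is $3^{(1+o(1))d^2/4}$.

The scale $d^3\ll r$ is familiar from the approximation of Wishart matrices by the GOE [4, 13]. The constant $\frac14\log3$ is that of Dean and Majumdar [6]. The last two claims concern events far too rare for such an approximation to resolve, and they hold in the larger range $d\ll r$. Rare events for Wishart matrices can be studied through the joint eigenvalue density [20]. Our matrices have unequal weights of both signs, so we compare them with the GOE directly.

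A few dominant eigenvalues make $r$ small. The next result, proved in appendix B, allows us to disregard them. Let $m_*$ be the average of $\lambda_{d+1},\dots,\lambda_D$, and for $1\le j\le d$ put

$$r_j=\frac{\sum_{i>d-j}(\lambda_i-m_*)^2}{\max_{i>d-j}(\lambda_i-m_*)^2}. \tag{8}$$

**Theorem 3** *There are absolute constants $c,C>0$ such that $j\le c\,r_j$ implies*

$$V_d\le Ce^{-j^2/4},\qquad\sum_{k>d-j/3}V_k\le Ce^{-cj^2}.$$

## 5 Examples

**A Few Components**
It is known that $\pi_{2,2}=(2-\sqrt2)/4$ and $\pi_{3,3}=(\pi-2\sqrt2)/(4\pi)$ [7]. Together with symmetry this gives Table 1. Already for $d=3$, only about one run in forty finds the principal subspace.

Table 1: Limits of the basin volumes as $r\to\infty$.

| | $V_0$ | $V_1$ | $V_2$ | $V_3$ |
|---|---|---|---|---|
| $d=1$ | 0.500 | 0.500 | | |
| $d=2$ | 0.146 | 0.707 | 0.146 | |
| $d=3$ | 0.025 | 0.475 | 0.475 | 0.025 |

Some condition on the spectrum is needed. For $d=1$ we have $V_1=\mathbb P(\mathbf u^TS\mathbf u>\bar\lambda)$. When $D$ is large and $\lambda_1$ dominates the trace, this approaches $\mathbb P(\chi_1^2>1)\approx0.317$.

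**Power-Law Spectra**
Let $\lambda_i=i^{-\alpha}$ with $\alpha>0$ and $D\ge2d\ge4$. This spectrum is strictly log-convex, so the optimum has no minor components.

For $j\le d/2$ the denominator in eqn. 8 is at most $(d/2)^{-2\alpha}$. The numbers $\lambda_{d+1},\dots,\lambda_{2d}$ are spaced at least $\Delta=\alpha(2d)^{-\alpha-1}$ apart, so the numerator is at least $\Delta^2d(d^2-1)/12$. Hence $r_j$ is at least a constant times $d$, and Theorem 3 applies with $j$ proportional to $d$. We obtain

$$V_d\le\sum_{k>(1-c_\alpha)d}V_k\le C_\alpha e^{-c_\alpha d^2}, \tag{9}$$

with positive constants depending only on $\alpha$. Spurious minor components were observed in [21] as a small sample effect. Local search produces them even from the exact covariance.

The loss in likelihood is substantial. Fix $\alpha<1/2$ and $d$, and let $D\to\infty$, so that $r\to\infty$. The gain of $E_k$ over an isotropic Gaussian is $N/2$ times

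$$\sum_{i\in\mathcal C}\phi(\lambda_i/\bar\lambda)+g\,\phi(m/\bar\lambda)=(1-\alpha)D^\alpha\Big(\sum_{i\le k}i^{-\alpha}+o(1)\Big).$$

For large $d$, a typical run therefore obtains a fraction of about $2^{\alpha-1}$ of the optimal gain.

**Extra Components**
The number of positive eigenvalues of $Z_d$ is asymptotically normal, with mean $d/2$ and variance $\pi^{-2}\log d$ ([17], see also Theorem 7 of [5]). By Theorem 2 the same holds for the number of principal components found, provided $d\to\infty$ and $d^3/r\to0$.

Suppose the spectrum is strictly log-convex and we want the optimal solution with $d_0$ components. A single run with

$$d=2d_0+\frac{2x}{\pi}\sqrt{\log d_0}+O(1)$$

contains that solution with probability tending to $\Phi(x)$, the standard normal distribution function. In this regime, doubling the number of components is asymptotically necessary and sufficient.

## 6 Discussion

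We have described the local maxima of XCA and the sizes of their basins. In high effective dimension gradient ascent finds extreme components, but the starting point decides how many of them are principal.

Our results concern the flows in eqn. 5, in which the variances are always optimal for the current subspace. We have not treated ascent on all parameters at once, where the initial lengths of the components may bias the outcome. Other questions also remain. What replaces the GOE law when $d$ is proportional to $r$? What is the true decay of $V_d$ for steep power laws, where we have only an upper bound?

## A Proof of Theorem 2

Below, $C$ and $c$ are positive absolute constants, $\|\cdot\|$ is the operator norm, and the $\xi_i$ are independent standard Gaussian vectors.

Put $s^2=\sum_i(\lambda_i-\bar\lambda)^2$ and $M=(S-\bar\lambda I)/s$, and work in the eigenbasis of $S$. Then $M=\operatorname{diag}(a_i)$ with $\sum a_i=0$, $\sum a_i^2=1$ and $a_i^2\le1/r$.

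### A.1 Known Facts about the GOE

**(G1)** The probability that $Z_n$ has an eigenvalue in $[-t,t]$ is at most $Ct\sqrt n$ (Theorem 1 of [1]).

**(G2)** $\mathbb P(Z_n\succeq0)=3^{-(1+o(1))n^2/4}$ [3, 6]. Translating a standard Gaussian vector by $h$ changes $\Phi^{-1}$ of the probability of any set by at most $|h|$. The shift $\eta\sqrt nI$ corresponds to $|h|=|\eta|n/\sqrt2$. Hence for $|\eta|\le1$,

$$\mathbb P(Z_n\succeq\eta\sqrt nI)=3^{-(1+O(|\eta|)+o(1))n^2/4}.$$

**(G3)** For each $\eta>0$ there is a $\delta>0$ such that, for large $n$, the probability that at least $(\frac12+\eta)n$ eigenvalues lie in $[-\delta\sqrt n,\infty)$ is at most $e^{-\delta n^2}$. This follows from the large deviation principle of [3].

**(G4)** Let $q:[0,1]\to[-2,2]$ be the decreasing quantile function of the semicircle law. It satisfies $|q(u)-q(v)|\le C|u-v|^{2/3}$. Then $\max_i|\ell_i(Z_n)/\sqrt n-q(i/n)|\to0$ in probability, and $\mathbb E\,\ell_1(Z_n)/\sqrt n\to2$ [2].

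### A.2 Convergence of the Volumes

We use a martingale embedding, in the spirit of [8].

**Lemma 2** *Let $G$ be a $D\times n$ standard Gaussian matrix with $n\le r$. Put $Y=G^TMG$ and $T=G^TG/D$. Then $\mathbb E\|T-I\|^2\le Cn/r$, and $G$ can be coupled with $Z_n$ so that*

$$\mathbb P\big(\|Y-Z_n\|>12wn/\sqrt r\big)\le C/w\qquad\text{for all }w\ge1.$$

*Proof.* Fix a $\frac14$-net of the unit sphere with at most $9^n$ points. For symmetric $X$, the norm $\|X\|$ is at most twice the maximum of $|x^TXx|$ on the net.

Let $\omega_i\in[0,1/r]$ sum to one. For a unit vector $x$, Bernstein's inequality gives

$$\mathbb P\Big(\Big|\sum_i\omega_i(x^T\xi_i)^2-1\Big|>t\Big)\le2e^{-cr\min(t,t^2)}.$$

A union bound over the net and integration in $t$ yield

$$\mathbb E\Big\|\sum_i\omega_i\xi_i\xi_i^T-I\Big\|^2\le Cn/r. \tag{10}$$

Taking $\omega_i=1/D$ gives the first claim.

Now let $G(t)$ be a matrix Brownian motion with $G(1)=G$, and put $Q(t)=G(t)^TM^2G(t)$. For each $t>0$ this is almost surely invertible, because $M$ has rank at least $r$. The matrix $MGQ^{-1/2}$ has orthonormal columns. By Lévy's characterization, $d\Gamma=Q^{-1/2}G^TM\,dG$ therefore defines an $n\times n$ Brownian motion. Since $\operatorname{tr}M=0$, Itô's formula gives

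$$Y=\int_0^1\big(Q^{1/2}d\Gamma+d\Gamma^TQ^{1/2}\big).$$

The matrix $Z_n=\int_0^1\sqrt t\,(d\Gamma+d\Gamma^T)$ is GOE, and $Y-Z_n=J+J^T$ with $J=\int_0^1(Q^{1/2}-\sqrt tI)\,d\Gamma$.

For a unit vector $x$, the martingale $x^TJx$ has quadratic variation at most $\Xi=\int_0^1\|Q^{1/2}-\sqrt tI\|^2dt$. Brownian scaling, the inequality $|\sqrt y-1|\le|y-1|$, and eqn. 10 with $\omega_i=a_i^2$ give $\mathbb E\,\Xi\le Cn/r$. By the exponential martingale inequality on the net,

$$\mathbb P(\|Y-Z_n\|>4u)\le\mathbb P(\Xi>v)+2\cdot9^ne^{-u^2/(2v)}.$$

Take $v=wn/r$ and $u=3wn/\sqrt r$, and apply Markov's inequality to $\Xi$. $\square$

For the rest of this appendix we may assume $r\ge2d$, so that $g\ge D/2$. Put $\tau=2d/\sqrt r$. Since $m-\bar\lambda=-(s/g)\operatorname{tr}(U^TMU)$, Lemma 1 applies with

$$m_\pm=\bar\lambda\pm s\tau/D.$$

We realize the random start as $U=G(G^TG)^{-1/2}$ with $n=d$. Then $B_0-m_\pm I$ is congruent to $Y\mp\tau T$, and so has the same signature.

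Consider the event that $\|Y-Z_d\|\le6w\tau$, that $\|T\|\le2$, and that $Z_d$ has no eigenvalue in $[-8w\tau,8w\tau]$. On this event both matrices $Y\mp\tau T$ have the signature of $Z_d$. By Lemma 1 the flow almost surely converges to $E_k$, where $k$ is the number of positive eigenvalues of $Z_d$.

By Lemma 2 and (G1), the event fails with probability at most

$$C\big(1/w+d/r+wd^{3/2}/\sqrt r\big).$$

Since $\sum_kV_k\le1$, the sum $\sum_k|V_k-\pi_{d,k}|$ is at most twice this. If $r\ge d^3$ we take $w=(r/d^3)^{1/4}$, and otherwise the claim is trivial. This proves the first part of Theorem 2.

### A.3 Upper Bounds for Rare Outcomes

**Lemma 3** *Let $\xi_i\in\mathbb R^j$, $\sum c_i^2=1$, $c_i^2\le1/\rho$ and $\sum c_i\le\mu$, where $\mu\ge0$. If $\varepsilon=(j/\rho)^{1/3}\le1/10$, then for every $k$,*

$$\mathbb P\Big(\ell_k\Big(\sum_ic_i\xi_i\xi_i^T\Big)\ge0\Big)\le e^{7\varepsilon j^2}\,\mathbb P\big(\ell_k(Z_j)\ge-\mu\big).$$

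*Proof.* We bound the density $f$ of $X=\sum c_i(\xi_i\xi_i^T-I)$ by exponential tilting and Fourier inversion. The symmetric matrices, with inner product $\operatorname{tr}(xy)$, form a Euclidean space of dimension $n=j(j+1)/2$. On this space $Z_j$ has density $(4\pi)^{-n/2}e^{-\operatorname{tr}x^2/4}$.

*A change of variables.* Let $\psi$ be a $C^1$ bijection of $\mathbb R$ with $0<\psi'(z)\le e^{\kappa z^2}$, and apply it to the eigenvalues $z_a$ of a symmetric matrix $z$. The Jacobian is the product over $a\le b$ of the divided differences of $\psi$ at $z_a,z_b$. Each factor is at most $e^{\kappa\max(z_a^2,z_b^2)}$, so

$$\text{Jacobian}\le e^{\kappa j\operatorname{tr}z^2}. \tag{11}$$

*Tilting.* Put $t=\varepsilon\sqrt\rho$ and let $\Theta$ be symmetric with $\|\Theta\|\le t/2$. Then $\|2c_i\Theta\|\le\varepsilon$. For $|y|\le\varepsilon$ we have $-y-\log(1-y)\le y^2/(2-2\varepsilon)$, and hence

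$$\log\mathbb E\,e^{\operatorname{tr}\Theta X}=\frac12\sum_i\operatorname{tr}\big[-2c_i\Theta-\log(I-2c_i\Theta)\big]\le\frac{\operatorname{tr}\Theta^2}{1-\varepsilon}. \tag{12}$$

Under the law tilted by $e^{\operatorname{tr}\Theta X}$, the $\xi_i$ are independent Gaussians with covariances $\Sigma_i=(I-2c_i\Theta)^{-1}\succeq I/(1+\varepsilon)$. The characteristic function of $X$ at $\Omega$ then has modulus

$$\prod_i\det\big(I+4c_i^2(\Sigma_i^{1/2}\Omega\Sigma_i^{1/2})^2\big)^{-1/4}\le\det\Big(I+\frac{4\Omega^2}{(1+\varepsilon)^2\rho}\Big)^{-\rho/4}. \tag{13}$$

Two facts give this inequality. Each singular value of $\Sigma_i^{1/2}\Omega\Sigma_i^{1/2}$ is at least $1/(1+\varepsilon)$ times the corresponding one of $\Omega$. Also, by concavity, $\log(1+c_i^2u)\ge\rho c_i^2\log(1+u/\rho)$ for $u\ge0$.

To integrate eqn. 13, substitute $\Omega=(1+\varepsilon)\psi(z)$ with

$$\psi(z)=\operatorname{sign}(z)\,\tfrac{\sqrt\rho}2\big(e^{4z^2/\rho}-1\big)^{1/2}.$$

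The right hand side becomes $e^{-\operatorname{tr}z^2}$, and $\psi'(z)\le e^{4z^2/\rho}$. By eqn. 11 and $4j/\rho\le\varepsilon$, the integral is at most $(1+\varepsilon)^n(\pi/(1-\varepsilon))^{n/2}$. So the tilted density is continuous and bounded by

$$\Lambda=(4\pi)^{-n/2}(1+\varepsilon)^n(1-\varepsilon)^{-n/2}.$$

Undoing the tilt with eqn. 12 gives, for every $x$,

$$f(x)\le\Lambda\exp\Big(-\operatorname{tr}\Theta x+\frac{\operatorname{tr}\Theta^2}{1-\varepsilon}\Big).$$

*Comparison.* Let $\hat x$ be $x$ with its eigenvalues clipped to $[-t,t]$, and choose $\Theta=(1-\varepsilon)\hat x/2$. Then

$$f(x)\le\Lambda\,e^{-(1-\varepsilon)\operatorname{tr}h(x)/4},$$

where $h(y)=y^2$ for $|y|\le t$ and $h(y)=2t|y|-t^2$ otherwise.

Substitute $x=\tilde\psi(z)$, where $\tilde\psi(z)=z$ for $|z|\le t$ and $\tilde\psi(z)=\operatorname{sign}(z)(z^2+t^2)/(2t)$ otherwise. This function satisfies $h(\tilde\psi(z))=z^2$, $|\tilde\psi(z)|\ge|z|$ and $\tilde\psi'(z)\le e^{z^2/t^2}$. Since $j/t^2=\varepsilon$, eqn. 11 gives

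$$\mathbb P(\ell_k(X)\ge-\mu)\le\Lambda\int_{\ell_k(z)\ge-\mu}e^{-(1-5\varepsilon)\operatorname{tr}z^2/4}\,dz\le\frac{(1+\varepsilon)^n\ \mathbb P(\ell_k(Z_j)\ge-\mu)}{[(1-\varepsilon)(1-5\varepsilon)]^{n/2}}.$$

The prefactor is at most $e^{7\varepsilon n}\le e^{7\varepsilon j^2}$, and the event in the lemma implies $\ell_k(X)\ge-\mu$. $\square$

By Lemma 1, $\sum_{k'\ge k}V_{k'}\le\mathbb P(\ell_k(Y+\tau T)\ge0)$, where

$$Y+\tau T=\sum_i(a_i+\tau/D)\,\xi_i\xi_i^T.$$

These weights sum to $\tau$, have sum of squares at least 1, and are bounded in modulus by $2/\sqrt r$. After normalizing them, Lemma 3 applies with $j=d$, $\rho=r/4$ and $\mu=\tau$. When $d/r\to0$ it gives

$$\sum_{k'\ge k}V_{k'}\le e^{o(d^2)}\,\mathbb P(\ell_k(Z_d)\ge-\tau),\qquad\tau=o(\sqrt d).$$

Using $m_+$ and $-M$ gives the same bound for $\sum_{k'\le d-k}V_{k'}$. Now (G2) yields the upper bounds on $V_d$ and $V_0$, and (G3) yields the third part of Theorem 2.

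### A.4 The Matching Lower Bound

We regard $B_0$ as a corner of a larger matrix. The corner can be atypical while the spectrum of the larger matrix is typical, and for typical spectra Lemma 2 suffices.

Fix a small $\eta>0$ and an integer $\nu\ge8$, and put $n=\nu d$. Let $\mathcal F$ be the event that the leading $d\times d$ block of $Z_n$ is $\succeq\eta\sqrt dI$. We claim that if $\nu$ is large enough in terms of $\eta$, then for large $d$,

$$\mathbb P\Big(\ell_i(Z_n)\le\sqrt n\,q(i/n)+\tfrac13\eta\sqrt d\ \text{ for all }i\ \Big|\ \mathcal F\Big)\ge\tfrac12. \tag{14}$$

*The conditional mean.* By symmetry $\mathbb E[Z_n|\mathcal F]=\beta\Pi$, where $\Pi$ projects on the first $d$ coordinates. The variable $\operatorname{tr}(\Pi Z_n)/\sqrt{2d}$ is standard normal, so its conditional mean is at most $\sqrt{2\log(1/\mathbb P(\mathcal F))}$. By (G2) this is at most $d$ for small $\eta$ and large $d$. Hence $\beta\le\sqrt{2d}\le\sqrt n/2$.

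*The largest eigenvalue.* Hargé's inequality [9] states that conditioning a centered Gaussian vector on a convex set, and then recentering it, cannot increase the mean of a convex function. Thus

$$\mathbb E[\ell_1(Z_n)|\mathcal F]\le\mathbb E\,\ell_1\big(Z_n+\tfrac12\sqrt n\,\Pi\big).$$

On the unit sphere, the increments of $x^TZ_nx$ have variance at most $4|x-y|^2$. This is the variance of the increments of $2\xi^Tx$, for a standard Gaussian $\xi\in\mathbb R^n$. The Sudakov–Fernique comparison, which allows a common mean function [19], bounds the last expectation by

$$\mathbb E\max_{|x|=1}\Big(2\xi^Tx+\tfrac12\sqrt n\,|\Pi x|^2\Big)\le\sqrt n+\frac{\mathbb E|(I-\Pi)\xi|^2+2\,\mathbb E|\Pi\xi|^2}{\sqrt n}=\Big(2+\frac1\nu\Big)\sqrt n.$$

The inequality follows by completing the square in $\Pi x$ and $(I-\Pi)x$ separately.

The trailing $(n-d)\times(n-d)$ block $Z'$ is GOE and independent of $\mathcal F$. The difference $\ell_1(Z_n)-\ell_1(Z')$ is nonnegative, and by (G4) its conditional mean is at most $4\sqrt n/\nu$ for large $d$. It is therefore at most $16\sqrt n/\nu$ with conditional probability at least $3/4$.

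*All eigenvalues.* For $i\le d$ we use $\ell_i(Z_n)\le\ell_1(Z_n)$. For $i>d$ we use the interlacing inequality $\ell_i(Z_n)\le\ell_{i-d}(Z')$, and note that $|\frac{i-d}{n-d}-\frac in|\le\frac1\nu$. Applying (G4) to $Z'$, we find that with conditional probability at least $3/4-o(1)$,

$$\ell_i(Z_n)\le\sqrt n\,q(i/n)+C\sqrt n\,\nu^{-2/3}\qquad\text{for all }i.$$

Since $\sqrt n\,\nu^{-2/3}=\sqrt d\,\nu^{-1/6}$, eqn. 14 follows.

*Transfer to the data.* Let $\tilde U$ be a uniformly random orthonormal $n$-frame, and put $X=D\,\tilde U^TM\tilde U$. The first $d$ columns of $\tilde U$ form a uniform start, and the leading block of $X$ is $(D/s)(B_0-\bar\lambda I)$.

In the notation of Lemma 2, $X$ has the law of $T^{-1/2}YT^{-1/2}$. Since $n/r\to0$, that lemma and (G4) show that with probability tending to one,

$$\ell_i(X)\ge\sqrt n\,q(i/n)-\tfrac13\eta\sqrt d\qquad\text{for all }i. \tag{15}$$

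Both $X$ and $Z_n$ are invariant in law under orthogonal conjugation. We may therefore draw their ordered spectra independently, and give both matrices the same independent, uniformly random eigenbasis. Then $\mathcal F$ and the events in eqns. 14 and 15 hold together with probability at least $\mathbb P(\mathcal F)/4$.

When they do, $X\succeq Z_n-\frac23\eta\sqrt dI$. The leading block of $X$ is then $\succeq\frac13\eta\sqrt dI\succ\tau I$, which means that $\ell_d(B_0)>m_+$. By Lemma 1, $V_d\ge\mathbb P(\mathcal F)/4$ for large $d$.

Applying (G2) and letting $\eta\to0$ gives the lower bound on $V_d$. Replacing $M$ by $-M$ gives the one on $V_0$. This completes the proof of Theorem 2.

## B Proof of Theorem 3

Since $\operatorname{tr}B\le\lambda_1+\dots+\lambda_d$, we always have $m\ge m_*$. Let $\xi_i\in\mathbb R^d$ be the rows of $G$. By Lemma 1, convergence to $E_k$ requires the quadratic form $\sum_i(\lambda_i-m_*)\xi_i\xi_i^T$ to have at most $d-k$ negative eigenvalues.

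The same must hold for its restriction to the $j$-dimensional orthogonal complement of $\xi_1,\dots,\xi_{d-j}$. Given these vectors, the restriction is distributed as a positive multiple of $\sum_{i>d-j}c_i\xi_i'\xi_i'^T$. Here the $\xi_i'$ are independent standard Gaussians in $\mathbb R^j$, and $c_i\propto\lambda_i-m_*$ with $\sum c_i^2=1$ and $c_i^2\le1/r_j$. The weights with $i>d$ sum to zero, so

$$\sum_ic_i\le j/\sqrt{r_j}\le\sqrt{cj}.$$

For $c\le10^{-3}$, Lemma 3 gives

$$V_d\le e^{7c^{1/3}j^2}\,\mathbb P\big(Z_j\succeq-\sqrt{cj}\,I\big),$$

$$\sum_{k>d-j/3}V_k\le e^{7c^{1/3}j^2}\,\mathbb P\big(\ell_{\lceil2j/3\rceil}(Z_j)\ge-\sqrt{cj}\big).$$

Apply (G2) to the first bound, noting that $\log3>1$, and (G3) with $\eta=1/6$ to the second. For a sufficiently small absolute $c$, both claims follow for all $j$ above an absolute constant. The remaining values of $j$ are absorbed in $C$. $\square$
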